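# Contrast estimation for diffusion processes observed at a fixed step with martingale-difference noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the drift and volatility parameters of a stationary scalar diffusion sampled at an arbitrary fixed step. The measurement errors are centered given the hidden path and the earlier observations. Their law is unknown and may depend on the signal, on the past and on time. We assume a spectral gap, an injective and nonsingular parametrization, explicit relative growth bounds on the coefficients, and a signal law determined by its moments. We then prove that a least squares contrast, built on finitely many products of observations at distinct dates, has a unique and nondegenerate minimum. Under a second moment bound on such products, the estimator converges at rate $\sqrt n$ uniformly over the noise. It is asymptotically normal at interior parameters when signal and observations are jointly stationary and ergodic. A closed-form expansion of order $(\log n)^2$ preserves these properties. For observations in a known bounded interval, a randomized version is asymptotically normal even for nonstationary noise. Under a Kullback–Leibler regularity condition, the integrated worst-case quadratic risk of this version approaches the optimal constant as the block length grows.

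**Keywords:** M-estimator; Diffusion processes; Measurement errors; Martingale differences; Green operator; Minimax risk.

## 1 Introduction

Inference for an ergodic scalar diffusion is well understood when its sampled values are recorded exactly. In finance and biology they seldom are, and the recording error is often the least well known part of the model. We consider the stationary solution of

$$dX_t=b_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t \tag{1}$$

on an interval $\mathcal X=(l,r)$, with $\theta$ in a compact set $\Theta\subset\mathbb R^d$. The data are

$$Y_i=f(X_{i\Delta})+\varepsilon_i,\qquad i=1,\dots,n, \tag{2}$$

where $\Delta>0$ is fixed and $f$ is a known strictly increasing function. The usual additive model is $f(x)=x$.

For this model, El Kolei and Navarro [6] minimize a deconvolution contrast. Their Theorem 3.1 gives consistency and a central limit theorem (CLT) for i.i.d. errors, independent of $X$, with a known density whose Fourier transform never vanishes. It requires certain Fourier quotients to be integrable, which they note fails for the Ornstein–Uhlenbeck (OU) process. Uniqueness of the minimum and invertibility of the Hessian are among its hypotheses. Their Theorem 3.2 transfers the result to a contrast computed from the Hermite expansion of [1], for $\Delta$ below a threshold and along an unspecified sequence of orders $K_n$.

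Other approaches also model the noise. Known error laws are used in [4], and the likelihood theory of [16] starts from a specified Markov law for state and observation. For i.i.d. noise of unknown law, the rate $\sqrt n$ is obtained in [9] for a hidden chain with finitely many states. General state spaces are treated in [8], which proves identifiability and consistency under a tail condition. Moment methods for indirectly observed diffusions appear in [2, 21], where the recoverability of $\theta$ from the chosen moments is a hypothesis. The results of [7, 19] require $\Delta\to0$.

In this paper the only structural assumption on the noise is

$$\mathbb E[\varepsilon_i\mid X,Y_1,\dots,Y_{i-1}]=0. \tag{3}$$

This allows multiplicative errors, Poisson counts, conditionally heteroscedastic errors and sensors whose precision changes over time. The pair $(X,Y)$ need not be Markov or stationary. Under Assumptions A 1–A 3 on the diffusion, we obtain the following for every $\Delta>0$.

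- Finitely many moments at distinct dates determine $\theta$, with a Lipschitz inverse (Proposition 3.1). The conditions on the minimum and the Hessian are therefore proved rather than assumed.
- Under a second moment bound, all parameters are estimated at rate $\sqrt n$ uniformly over the noise. A CLT holds in the stationary ergodic case (Theorem 3.1).
- A closed-form contrast of any order $K_n\ge(\log n)^2$ has the same properties (Theorem 3.2).
- For bounded observations the CLT needs no stationarity of the noise. Under a further regularity condition we find the exact optimal constant for the integrated worst-case risk (Theorem 4.1).

These gains have a price. We impose global bounds on the coefficients that [6] does not, so the hypotheses on the diffusion are not nested. We also need moments of $f(X_0)$, although this condition disappears when the noise is i.i.d. with a known law (Proposition 4.1). Finally, we use blocks whose length depends on the model and is obtained by compactness, instead of pairs.

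Several tools are borrowed. The estimator is a generalized method of moments estimator [13]. That reversibility excludes aliasing goes back to [14], and we perturb quadratic forms as in [17]. Bernoulli laws are least favorable for estimating a bounded mean [15], and our lower bounds use the arguments of [5, 11]. The main new steps are the infinitesimal identification in Section 6.2 and the comparison of information matrices in Section 6.6.

Section 2 presents the expansion of the transition operator. Section 3 defines the contrast and states its asymptotic properties. Section 4 treats bounded observations and Section 5 the OU process. Proofs are gathered in Section 6.

## 2 An expansion of the transition operator

### 2.1 Notations and assumptions

A prime on a function denotes its derivative in $x$, and $\nabla$ is the gradient in $\theta$. Let $\mathcal O$ be an open neighborhood of $\Theta$, and put $\beta_\theta=b_\theta/\sigma_\theta-\sigma_\theta'$.

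**A 1. Regularity.** *The functions $b$ and $\sigma>0$ are of class $C^3$ on $\mathcal O\times\mathcal X$. Locally uniformly in $\theta\in\mathcal O$, there are $C,\delta>0$ such that on $\mathcal X$, for $1\le|\alpha|\le2$,*

$$|\partial_\theta^\alpha\sigma_\theta|\le C\sigma_\theta,\qquad |\partial_\theta^\alpha\beta_\theta|\le C(1+|\beta_\theta|),\qquad (\sigma_\theta\beta_\theta)'\ge-(1-\delta)\beta_\theta^2-C.$$

**A 2. Ergodicity and moments.** *For every $\theta\in\mathcal O$:*

*(i) The function $\sigma_\theta^{-2}\exp(\int^x2b_\theta/\sigma_\theta^2)$ is integrable, with normalized version $\mu_\theta$. The scale integral $\int dx/(\sigma_\theta^2\mu_\theta)$ diverges at both ends of $\mathcal X$, and $X_0$ has density $\mu_\theta$.*

*(ii) The transition semigroup $P_{\theta,t}$ has a spectral gap $\lambda_\theta>0$ in $L^2(\mu_\theta)$.*

*(iii) All moments of $f(X_0)$ are finite, locally uniformly in $\theta$, and they determine its law.*

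The gap follows from the boundary conditions used in [6]; see [10]. Condition (iii) is automatic for bounded $f$. With $f(x)=x$, both assumptions hold in the following cases:

- constant volatility and a polynomial drift of odd degree with negative leading coefficient, the parameters being $\sigma$ and the coefficients;
- the Cox–Ingersoll–Ross model $b=\theta_1(\theta_2-x)$, $\sigma=\theta_3\sqrt x$, with positive parameters and $2\theta_1\theta_2>\theta_3^2$. There $1+|\beta|\asymp x^{-1/2}+x^{1/2}$ and $(\sigma\beta)'=-\theta_1$.

Under A 2(i), $P_{\theta,t}$ is self-adjoint, and its Dirichlet form is the closure of $\frac12\int\sigma_\theta^2g'^2\mu_\theta$ on $C_c^1(\mathcal X)$ [20]. We write $\mu_\theta(g)=\int g\mu_\theta$ and $\lambda=\inf_\Theta\lambda_\theta$. Lemma 6.1 shows that $\lambda>0$.

### 2.2 The Green operator expansion

The transition density is rarely explicit, but the inverse of the generator always is. Fix $x_0\in\mathcal X$ and define

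$$\Gamma_\theta g=v-\mu_\theta(v),\qquad v(x)=-2\int_{x_0}^x\frac{1}{\sigma_\theta^2(y)\mu_\theta(y)}\int_l^y\big(g-\mu_\theta(g)\big)\mu_\theta\,dz\,dy.$$

Fix $\Lambda\ge1/\lambda$. Let $\varphi_K$ be the partial sum of degree $K$ of the Chebyshev series of $\varphi(x)=e^{-\Delta/x}$ on $[0,\Lambda]$, where $\varphi(0)=0$. Put

$$P_\theta^{(K)}g=\mu_\theta(g)+\varphi_K(\Gamma_\theta)g.$$

This is a closed form in the sense that it involves only finitely many iterated integrals of explicit functions.

**Lemma 2.1.** *Under A 1 and A 2, for every $\Delta>0$ there are $C,c>0$ such that*

$$\sup_{\theta\in\Theta}\|P^{(K)}_\theta-P_{\theta,\Delta}\|_{L^2(\mu_\theta)\to L^2(\mu_\theta)}\le Ce^{-cK^{2/3}}.$$

## 3 The minimum contrast estimator and its approximations

### 3.1 Notations

The true parameter is $\theta_0$, and $\xi_i=f(X_{i\Delta})$ is the signal. For a block length $k$, let $\mathcal S_k$ be the family of subsets of $\{0,\dots,k-1\}$ that contain $0$. Define

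$$\mathbf Y_i=\Big(\prod_{j\in S}Y_{i+j}\Big)_{S\in\mathcal S_k},\qquad \boldsymbol\xi_i=\Big(\prod_{j\in S}\xi_{i+j}\Big)_{S\in\mathcal S_k},\qquad m(\theta)=(m_\theta(S))_{S\in\mathcal S_k}=\mathbb E_\theta[\boldsymbol\xi_1].$$

Let $D_\theta$ be the Jacobian matrix of $m$. Put $N=n-k+1$ and $\overline{\mathbf Y}_n=N^{-1}\sum_{i=1}^N\mathbf Y_i$. For a positive definite matrix $M$, write $|x|_M^2=x^\top Mx$.

### 3.2 Minimum contrast estimation

No observation appears twice in a coordinate of $\mathbf Y_i$. Hence (3) gives $\mathbb E[\mathbf Y_i]=m(\theta_0)$ whenever the products are integrable. We take

$$\gamma_n(\theta)=|\overline{\mathbf Y}_n-m(\theta)|^2_{M_n},\qquad \hat\theta_n\in\arg\min_{\theta\in\Theta}\gamma_n(\theta). \tag{4}$$

The symmetric matrices $M_n$ may be random, and their eigenvalues lie in a fixed compact subset of $(0,\infty)$. The identity matrix is allowed. Minimizers are chosen measurably.

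For the closed-form version, put $f_R=\max(-R,\min(f,R))$ with $R=e^{\sqrt K}$. If $S$ has successive gaps $j_1,\dots,j_q$, set

$$m_\theta^{(K)}(S)=\mu_\theta\Big(f_R\,(P_\theta^{(K)})^{j_1}f_R\cdots(P^{(K)}_\theta)^{j_q}f_R\Big),$$

where each operator acts on everything to its right. We denote by $\hat\theta_n^{(K)}$ the estimator (4) with $m^{(K)}$ in place of $m$.

### 3.3 Assumptions

**A 3. Parametrization.** *The map $\theta\mapsto(b_\theta,\sigma_\theta)$ is injective on $\Theta$. For $\theta\in\Theta$ and $h\ne0$, the functions $h\cdot\nabla b_\theta$ and $h\cdot\nabla\sigma_\theta$ are not both identically zero.*

**A 4. Noise.** *Let $\mathcal G_i=\sigma(X,Y_1,\dots,Y_i)$, where $X$ is the whole path. Each $\varepsilon_i$ is integrable and $\mathbb E[\varepsilon_i\mid\mathcal G_{i-1}]=0$.*

The size of the noise is measured by

$$\tau_{p,k}=\sup_{i\ge1}\Big\|\prod_{j=0}^{k-1}\big(1+|\xi_{i+j}|+|\varepsilon_{i+j}|\big)\Big\|_{L^p}.$$

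By successive conditioning, $\tau_{p,k}$ is finite if $\mathbb E[|\varepsilon_i|^p\mid\mathcal G_{i-1}]\le C(1+|\xi_i|)^a$ for some $C$ and $a$. By Hölder's inequality, it is finite if $\sup_i\mathbb E|\varepsilon_i|^{pk}<\infty$. In particular, every centered i.i.d. noise with finite variance, independent of $X$, has $\tau_{2,k}<\infty$ for all $k$.

**Remark 3.1.** A 4 cannot be weakened to $\mathbb E[\varepsilon_i\mid X]=0$. In a sum of two independent centered OU processes, either one could be the signal. However, if $\mathbb E[\varepsilon_i\mid\mathcal G_{i-q}]=0$ for a known $q$, then $(Y_{qi})_i$ satisfies A 4 with step $q\Delta$. Serial correlation of known finite range is covered in this way.

### 3.4 Asymptotic properties

**Proposition 3.1.** *Assume A 1–A 3 and let $\Delta>0$. Then $m$ is of class $C^1$ on $\mathcal O$. There are $k_0$ and $\kappa>0$, depending only on $(b,\sigma,f,\Theta,\Delta)$, such that for all $k\ge k_0$,*

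$$|m(\theta)-m(\theta')|\ge\kappa|\theta-\theta'|,\qquad\theta,\theta'\in\Theta. \tag{5}$$

*In particular $|D_\theta h|\ge\kappa|h|$ for $\theta\in\operatorname{int}\Theta$.*

The following theorem is our main result.

**Theorem 3.1.** *Assume A 1–A 4. Let $\Delta>0$ be arbitrary and $k\ge k_0$.*

*(i) For $1<p\le2$ there is a constant $C$, independent of $n$, of $\theta_0\in\Theta$ and of the noise, such that for $n\ge2k$,*

$$\|\hat\theta_n-\theta_0\|_{L^p}\le C\,\tau_{p,k}\,n^{-(1-1/p)}.$$

*(ii) Suppose that $\tau_{2,k}<\infty$, that $(X_{i\Delta},Y_i)_{i\ge1}$ is stationary and ergodic, that $\theta_0\in\operatorname{int}\Theta$, and that $M_n$ tends in probability to a deterministic $M$. With $D=D_{\theta_0}$, the matrix $\mathcal V=D^\top MD$ is invertible. The series $\Omega=\sum_{j\in\mathbb Z}\operatorname{Cov}(\mathbf Y_0,\mathbf Y_j)$ of stationary autocovariances converges, and*

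$$\sqrt n(\hat\theta_n-\theta_0)\to\mathcal N\big(0,\ \mathcal V^{-1}D^\top M\Omega MD\,\mathcal V^{-1}\big)\quad\text{in law}.$$

No mixing condition is imposed on the noise. The limiting variance can be estimated without choosing a bandwidth.

**Corollary 3.1.** *In the setting of Theorem 3.1(ii), let $\hat C_j$ be the empirical autocovariance of $(\mathbf Y_i)$ at lag $j$. Then $D_{\hat\theta_n}\to D$ and*

$$\sum_{|j|<k}\hat C_j+\sum_{|j|\ge k}\operatorname{Cov}_{\hat\theta_n}(\boldsymbol\xi_0,\boldsymbol\xi_j)\to\Omega\quad\text{in probability}.$$

**Theorem 3.2.** *Assume A 1–A 4, $\Delta>0$, $k\ge k_0$ and $K_n\ge(\log n)^2$. Both parts of Theorem 3.1 hold for $\hat\theta_n^{(K_n)}$. Under the conditions of part (ii), $\sqrt n(\hat\theta_n^{(K_n)}-\hat\theta_n)\to0$ in probability.*

## 4 The optimal contrast for bounded observations

Suppose that the observations lie in a known bounded interval. After rescaling, $Y_i\in[0,1]$ and $0<f<1$. Let $\mathcal C_\theta$ be the class of all laws of $(X,Y)$ with parameter $\theta$ that satisfy A 4 and $Y_i\in[0,1]$.

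Draw uniform variables $U_i$ on $[0,1]$, independent of each other and of $(X,Y)$, and set $B_i=\mathbf 1_{\{U_i\le Y_i\}}$. We show below that, given $X$, the $B_i$ are independent Bernoulli variables with means $\xi_i$, whatever the noise. Denote their law by $Q_\theta$ and the Fisher information of $(B_1,\dots,B_n)$ by $I_n(\theta)$.

Let $\Omega_k(\theta)$ be the matrix $\Omega$ of Theorem 3.1 for the data $B$, and put

$$J_k(\theta)=D_\theta^\top\Omega_k(\theta)^{-1}D_\theta.$$

Apply (4) to $B$, first with the identity matrix and then with $M_n$ equal to $\Omega_k^{-1}$ evaluated at the first estimate. Call the result $\check\theta_{n,k}$.

For optimality we need the noise-free model to be regular.

**A 5.** *For $\theta,\theta'\in\Theta$, the Kullback–Leibler divergence between the laws of $(X_0,X_\Delta)$ under $\theta$ and $\theta'$ is at most $C|\theta-\theta'|^2$.*

Fix $v\in\mathbb R^d\setminus\{0\}$. Let $\pi$ be a $C^1$ probability density with compact support in $\operatorname{int}\Theta$ and $\int|\nabla\pi|^2/\pi<\infty$. For a possibly randomized estimator $\tilde\theta$ based on $Y_1,\dots,Y_n$, define

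$$\mathcal R_n(\tilde\theta)=n\int\sup_{\mathbb P\in\mathcal C_\theta}\mathbb E\big[(v\cdot(\tilde\theta-\theta))^2\big]\,\pi(\theta)\,d\theta,$$

as an upper integral if necessary.

**Theorem 4.1.** *Assume A 1–A 3, $0<f<1$, $\Delta>0$ and $k\ge k_0$.*

*(i) The matrix $\Omega_k(\theta)$ is continuous and positive definite on $\Theta$. The law of $\check\theta_{n,k}$ is the same under every element of $\mathcal C_\theta$. For $\theta\in\operatorname{int}\Theta$,*

$$\sqrt n(\check\theta_{n,k}-\theta)\to\mathcal N(0,J_k(\theta)^{-1})\quad\text{in law}.$$

*(ii) Assume also A 5. On $\operatorname{int}\Theta$, the matrices $J_k$ increase to a bounded limit $J$, which equals $\lim_n I_n/n$. Moreover,*

$$\lim_{n\to\infty}\inf_{\tilde\theta}\mathcal R_n(\tilde\theta)=\int v^\top J(\theta)^{-1}v\,\pi(\theta)\,d\theta=\lim_{k\to\infty}\lim_{n\to\infty}\mathcal R_n(\check\theta_{n,k}).$$

The known-noise model of [6] reduces to bounded observations.

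**Proposition 4.1.** *Let $Z_i=X_{i\Delta}+e_i$, where the $e_i$ are i.i.d., independent of $X$, with any known law. There are bounded functions $g$ and $f$, with $f$ strictly increasing, such that $Y_i=g(Z_i)$ satisfies (2) and A 4.*

Under A 1, A 2(i)–(ii) and A 3, Theorems 3.1 and 3.2 then apply to these $Y_i$. No moment of $X_0$ or $e_1$ is needed, $e_1$ need not have a density, and its characteristic function may vanish.

## 5 The Ornstein–Uhlenbeck process

Let $dX_t=-\phi X_t\,dt+\sigma\,dW_t$, with $\theta=(\phi,\sigma)$ in a compact subset of $(0,\infty)^2$, and let $f(x)=x$. Assumptions A 1–A 3 hold. So does A 5, because $(X_0,X_\Delta)$ is Gaussian with a smooth nonsingular covariance. We have

$$m_\theta(\{0,j\})=\frac{\sigma^2}{2\phi}e^{-j\phi\Delta}.$$

The values for $j=1,2$ define a diffeomorphism of $(0,\infty)^2$ onto its image. Hence $k_0=3$ is admissible for every $\Delta$, and no expansion is needed.

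This model also shows that the exponent in Theorem 3.1(i) cannot be improved.

**Proposition 5.1.** *In the OU model, suppose that $\Theta$ has an interior point, and fix $k$ and $1<p\le2$. There are $c,\tau>0$ with the following property. For all large $n$ and every estimator $\tilde\theta$, some $\theta\in\Theta$ and some noise satisfying A 4 and $\tau_{p,k}\le\tau$ give*

$$\mathbb P\big(|\tilde\theta-\theta|\ge c\,n^{-(1-1/p)}\big)\ge1/3.$$

## Conclusion

For the diffusions considered here, estimation at the parametric rate and a fixed step needs only conditional centering of the noise and a second moment bound. Two questions remain open. Our proof gives no general bound on $k_0$, and the contrast has $2^{k-1}$ coordinates. We also obtain the optimal constant only for bounded observations.

## 6 Proofs

### 6.1 Regularity in the parameter

Let $\psi_\theta=\sqrt{\mu_\theta}$ and $L^2=L^2(\mathcal X,dx)$. Multiplication by $\psi_\theta$ is unitary from $L^2(\mu_\theta)$ onto $L^2$. It carries $P_{\theta,t}$ to a semigroup $T_{\theta,t}=e^{-tH_\theta}$.

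Since $\sigma_\theta\psi_\theta'/\psi_\theta=\beta_\theta$, the operator $H_\theta$ is associated with the closure of the form

$$\tfrac12\|\mathcal A_\theta u\|^2,\qquad\mathcal A_\theta u=\sigma_\theta u'-\beta_\theta u,\qquad u\in C_c^1(\mathcal X).$$

For $\operatorname{Re}z>0$, the operator $T_{\theta,z}$ is a contraction and is holomorphic in $z$.

Fix a closed ball $\mathbb B\subset\mathcal O$ with center $\theta_*$. For a map $F$ from $\mathbb B$ into a Banach space, put

$$\|F\|_{1,1}=\sup\|F\|+\sup\|\nabla F\|+\operatorname{Lip}(\nabla F).$$

This norm is submultiplicative up to a constant. Write $\omega(z)=e^{\operatorname{Re}z}(1+|z|)^4$.

**Lemma 6.1.** *Assume A 1 and A 2.*

*(a) We have $\inf_{\mathbb B}\lambda_\theta>0$ and $\|\psi_\cdot\|_{1,1}<\infty$.*

*(b) In operator norm, $\sup_{0\le t\le t_0}\|T_{\cdot,t}\|_{1,1}<\infty$ for every $t_0$.*

*(c) For every $\eta>0$, $\|T_{\cdot,z}\|_{1,1}\le C_\eta\,\omega(z)$ on $\{\operatorname{Re}z\ge\eta\}$.*

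*Proof.* By A 1, $\log\sigma_\theta$ and $\log(1+\beta_\theta^2)$ have bounded $\theta$-gradients on $\mathbb B\times\mathcal X$. So $\sigma_\theta\asymp\sigma_{\theta_*}$ and $1+|\beta_\theta|\asymp1+|\beta_{\theta_*}|$. Integration by parts gives

$$\|\mathcal A_\theta u\|^2=\|\sigma_\theta u'\|^2+\int\big(\beta_\theta^2+(\sigma_\theta\beta_\theta)'\big)u^2\ge\|\sigma_\theta u'\|^2+\delta\|\beta_\theta u\|^2-C\|u\|^2.$$

Therefore, uniformly on $\mathbb B$,

$$\|u\|^2+\|\mathcal A_\theta u\|^2\asymp\|u\|^2+\|\sigma_{\theta_*}u'\|^2+\|\beta_{\theta_*}u\|^2.$$

The form domain $\mathcal H$ thus does not depend on $\theta$. Also, $\|\partial^\alpha_\theta\mathcal A_\theta u\|\le C(\|u\|+\|\mathcal A_{\theta_*}u\|)$ for $|\alpha|\le2$.

For $0<t\le1$, give $\mathcal H$ the squared norm $\|u\|^2+t\|\mathcal A_{\theta_*}u\|^2$. The form $\langle u,v\rangle+\frac t2\langle\mathcal A_\theta u,\mathcal A_\theta v\rangle$ defines an operator $E_{\theta,t}:\mathcal H\to\mathcal H^*$. This operator is coercive and has bounded $\|\cdot\|_{1,1}$ norm, both uniformly in $t$. Its inverse therefore also has bounded $\|\cdot\|_{1,1}$ norm. Restricting the inverse to $L^2$ gives

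$$\sup_{0<t\le1}\|G_{\cdot,t}\|_{1,1}<\infty,\qquad G_{\theta,t}=(1+tH_\theta)^{-1}.$$

Duhamel's formula yields $\|e^{isG_{\cdot,t}}\|_{1,1}\le C(1+s^2)$. If $g\in C^4$ is supported in $[-1,2]$, its Fourier transform is bounded by $C\|g\|_{C^4}/(1+s^4)$. Fourier inversion then gives

$$\|g(G_{\cdot,t})\|_{1,1}\le C\|g\|_{C^4}. \tag{6}$$

Take $g_z(x)=\chi(x)e^{-z/x}\mathbf 1_{x>0}$, where $\chi$ is a smooth cutoff equal to one on $[0,1]$. Then $g_z(G_{\theta,t})=e^{-z}T_{\theta,tz}$, and $\|g_z\|_{C^4}\le C_\eta(1+|z|)^4$ for $\operatorname{Re}z\ge\eta$. The choice $t=1$ proves (c). The choice $z=1$ proves (b) for $t_0=1$, and the semigroup property extends it to all $t_0$.

The second min–max value of $G_{\theta,1}$ is $1/(1+\lambda_\theta)$, and it is continuous in $\theta$. So the gap is bounded below on $\mathbb B$. The projection $\Pi_\theta$ onto $\psi_\theta$ is then $g(G_{\theta,1})$ for a single smooth $g$. Since $\langle\psi_\theta,\psi_{\theta_*}\rangle>0$, we have $\psi_\theta=\Pi_\theta\psi_{\theta_*}/\|\Pi_\theta\psi_{\theta_*}\|$, and (a) follows from (6). □

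For $q\ge0$ and $t\in[0,\infty)^q$, put

$$F_\theta(t)=\mathbb E_\theta\big[f(X_0)f(X_{t_1})\cdots f(X_{t_1+\dots+t_q})\big]=\langle\psi_\theta,fT_{\theta,t_1}f\cdots T_{\theta,t_q}f\psi_\theta\rangle.$$

Let $F^R_\theta$ be the same quantity with $f_R$ in place of $f$.

**Lemma 6.2.** *Assume A 1 and A 2.*

*(a) The function $F_\theta(t)$ is $C^1$ in $\theta$, and $\nabla F_\theta(t)=\lim_j\nabla F_\theta^{2^j}(t)$. Both $F_\theta$ and $\nabla F_\theta$ are continuous in $t\in[0,\infty)^q$.*

*(b) Fix all time variables but one. Then $F_\theta$ and $\nabla F_\theta$ extend holomorphically in the remaining variable to $\{\operatorname{Re}z>0\}$. They are $O(\omega(z))$ on $\{\operatorname{Re}z\ge\eta\}$ for every $\eta>0$.*

*Proof.* For $q\ge1$, write $F_\theta(t)=\langle u_\theta,T_{\theta,t_j}v_\theta\rangle$. Here $u_\theta/\psi_\theta$ and $v_\theta/\psi_\theta$ are conditional expectations of the products on the two sides of the $j$th gap. This formula defines the extension of $F_\theta$ in $t_j$.

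By Hölder's inequality and A 2(iii), truncating $f$ changes $u_\theta$ and $v_\theta$ by $O(R^{-a})$ in $L^2$, for every $a$. Since $T_{\theta,z}$ is a contraction,

$$|F_\theta-F_\theta^R|\le C_aR^{-a}, \tag{7}$$

uniformly in $\theta\in\mathbb B$ and in the time variables, one of which may be complex. The bound is immediate for $q=0$.

By Lemma 6.1, $\|F^R\|_{1,1}\le CR^{q+1}$ for bounded real times. There is an extra factor $C_\eta\omega(z)$ when one time is complex. We apply Landau's inequality on a ball,

$$\sup|\nabla F|\le C(\sup|F|)^{1/2}\|F\|_{1,1}^{1/2}, \tag{8}$$

to $F^{2R}-F^R$. With $a=q+3$, its gradient is $O(R^{-1})$, or $O(R^{-1}\omega(z)^{1/2})$ in the complex case. Summing over $R=2^j$ shows that the gradients converge uniformly, with the stated bound.

The function $F^R_\theta(t)$ is continuous in $t$ by strong continuity of the semigroup. This continuity is uniform in $\theta$ by the Lipschitz bound, so (8) shows that $\nabla F_\theta^R(t)$ is continuous in $t$. In a complex time, $\nabla F_\theta^R$ is a locally uniform limit of holomorphic difference quotients. Continuity and holomorphy both pass to the limit in $R$. □

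### 6.2 Proof of Proposition 3.1

Smoothness of $m$ is contained in Lemma 6.2.

**Step 1: from the grid to coinciding times.** Let $\Phi(t)$ denote either $F_\theta(t)-F_{\theta'}(t)$ or $h\cdot\nabla F_\theta(t)$. Suppose that $\Phi$ vanishes on $\{\Delta,2\Delta,\dots\}^q$ for every $q\ge0$.

Fix $t_2,\dots,t_q$ on the grid and let $0<\eta<\Delta$. By Lemma 6.2, the function

$$z\mapsto e^{-z}(1+z)^{-4}\Phi(z,t_2,\dots,t_q)$$

is bounded and holomorphic on $\{\operatorname{Re}z>\eta\}$. Its zeros $j\Delta$ violate the Blaschke condition, because $\sum1/j=\infty$. So it vanishes identically.

Repeating this for each variable and using continuity, we find $\Phi=0$ on $[0,\infty)^q$. Now set all the times, or all but one, equal to zero. The difference, or the derivative in direction $h$, then vanishes for each of

$$\langle\psi_\theta,f^a\psi_\theta\rangle,\qquad\langle f^a\psi_\theta,T_{\theta,t}f^{c}\psi_\theta\rangle,\qquad a,c\ge1,\quad t>0. \tag{9}$$

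By M. Riesz's theorem, polynomials are dense in $L^2$ of a law determined by its moments. Since $f$ is strictly increasing, the functions $f^a\psi_\theta$, $a\ge0$, therefore span a dense subspace of $L^2$.

We also put $w_\theta=\psi_\theta'/\psi_\theta=\beta_\theta/\sigma_\theta$, so that

$$\|\mathcal A_\theta u\|^2=\int\sigma_\theta^2(u'-w_\theta u)^2,\qquad b_\theta=\sigma_\theta^2w_\theta+\sigma_\theta\sigma_\theta'. \tag{10}$$

If a continuous $g$ satisfies $\int g\,(u'-w_\theta u)^2=0$ for all $u\in C_c^1$, then $g=0$. Indeed, otherwise take $u\ne0$ supported where $g$ has one strict sign, and note that $u'-w_\theta u=\psi_\theta(u/\psi_\theta)'\not\equiv0$.

**Step 2: global identification.** Suppose that $\theta,\theta'\in\Theta$ satisfy $m_\theta(S)=m_{\theta'}(S)$ for all $S$. By (9) and A 2(iii), $\psi_\theta=\psi_{\theta'}$, and so $w_\theta=w_{\theta'}$.

By (9), density and $T_{\theta,t}\psi_\theta=\psi_\theta$, the two semigroups coincide. Hence their forms coincide. Then (10) gives $\sigma_\theta=\sigma_{\theta'}$ and $b_\theta=b_{\theta'}$, and A 3 gives $\theta=\theta'$.

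**Step 3: infinitesimal identification.** Suppose that $\theta\in\Theta$ and $h\cdot\nabla m_\theta(S)=0$ for all $S$. We write a dot for $h\cdot\nabla$ and drop the index $\theta$. Limits in $R$ are taken along powers of two.

Lemma 6.2(a) and (9) give

$$0=\lim_R2\langle f_R^a\psi,\dot\psi\rangle=2\langle f^a\psi,\dot\psi\rangle,\qquad a\ge1.$$

The same holds for $a=0$, because $\|\psi_\theta\|=1$. Hence $\dot\psi=0$ in $L^2$.

The second family in (9) now gives

$$0=\lim_R\langle f_R^a\psi,\dot T_tf_R^c\psi\rangle=\langle f^a\psi,\dot T_tf^c\psi\rangle,\qquad a,c\ge1.$$

The operator $\dot T_t$ is bounded and symmetric, and $\dot T_t\psi=(1-T_t)\dot\psi=0$. So this identity extends to $a,c\ge0$, and $\dot T_t=0$ for all $t>0$.

By Lemma 6.1(b) and contractivity, $\theta\mapsto T_{\theta,t}$ has Lipschitz constant $O(1+t)$. We may therefore differentiate $G_{\theta,1}=\int_0^\infty e^{-t}T_{\theta,t}\,dt$ under the integral, which gives $\dot G_1=0$.

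On the other hand, $\dot G_1=-E_1^{-1}\dot E_1E_1^{-1}$ on $L^2$. So the bounded form $\dot E_1$ vanishes on the range of $G_1$. This range is the domain of $H$, which is dense in $\mathcal H$. Thus $\|\mathcal A_\theta u\|^2$ has zero derivative in direction $h$ for every $u\in C_c^1$.

Along a subsequence, the difference quotients of $\psi$ tend to zero almost everywhere. Since $\log(\psi(y)/\psi(x))=\int_x^yw$, we get $\int_x^y\dot w=0$ for almost all $x,y$. Hence $\dot w=0$.

Differentiating (10) gives $\int\sigma\dot\sigma(u'-wu)^2=0$ for all $u\in C_c^1$. So $\dot\sigma=0$, and then $\dot b=0$. By A 3, $h=0$.

**Step 4: a finite block length.** The left side of (5) increases with $k$. If the claim fails, then for every $k$ there are $\theta_k\ne\theta_k'$ in $\Theta$ with

$$|m(\theta_k)-m(\theta_k')|\le|\theta_k-\theta_k'|/k$$

at block length $k$. Along a subsequence, $\theta_k\to\theta$, $\theta_k'\to\theta'$ and $(\theta_k-\theta_k')/|\theta_k-\theta_k'|\to h$, with $|h|=1$.

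Every $S$ belongs to $\mathcal S_k$ for large $k$, so Step 2 gives $\theta=\theta'$. Since $m_\cdot(S)$ is $C^1$ near $\theta$, we then get $h\cdot\nabla m_\theta(S)=0$ for all $S$. This contradicts Step 3. □

### 6.3 Proof of Theorem 3.1

We prove the theorem for any estimator $\tilde\theta_n\in\Theta$ that satisfies

$$\gamma_n(\tilde\theta_n)^{1/2}\le\min_\Theta\gamma_n^{1/2}+C/n. \tag{11}$$

#### 6.3.1 Proof of the rate

Comparing with $\theta_0$ and using (5), we obtain

$$|\tilde\theta_n-\theta_0|\le C|\overline{\mathbf Y}_n-m(\theta_0)|+C/n. \tag{12}$$

For $j\in S$, define

$$d_t^{S,j}=\varepsilon_t\prod_{s\in S,\,s<j}Y_{t-j+s}\prod_{s\in S,\,s>j}\xi_{t-j+s}.$$

Replacing one factor at a time gives

$$\prod_{j\in S}Y_{i+j}-\prod_{j\in S}\xi_{i+j}=\sum_{j\in S}d_{i+j}^{S,j}. \tag{13}$$

The two products in $d_t^{S,j}$ are $\mathcal G_{t-1}$-measurable. So $(d_t^{S,j})_t$ is a martingale difference sequence, with $L^p$ norms at most $\tau_{p,k}$. The von Bahr–Esseen inequality [22] states that $\mathbb E|\sum d_t|^p\le2\sum\mathbb E|d_t|^p$ for such sequences when $1\le p\le2$. It yields

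$$\Big\|\frac1N\sum_{i=1}^N(\mathbf Y_i-\boldsymbol\xi_i)\Big\|_{L^p}\le C\tau_{p,k}N^{1/p-1}.$$

By the Markov property and the gap, functions of the past and of the future of $X$, separated by a time $t$, have correlation at most $e^{-\lambda t}$. Together with A 2(iii), this gives

$$\Big\|\frac1N\sum_{i=1}^N\boldsymbol\xi_i-m(\theta_0)\Big\|_{L^2}\le CN^{-1/2}$$

uniformly on $\Theta$. Since $\tau_{p,k}\ge1$ and $1-1/p\le1/2$, part (i) follows from (12).

#### 6.3.2 Proof of the asymptotic normality

For $|j|\ge k$, the blocks $\mathbf Y_i$ and $\mathbf Y_{i+j}$ involve disjoint dates. Conditioning backwards in time gives

$$\operatorname{Cov}(\mathbf Y_i,\mathbf Y_{i+j})=\operatorname{Cov}(\boldsymbol\xi_i,\boldsymbol\xi_{i+j}). \tag{14}$$

Each product met along the way is bounded by a product of two square integrable blocks, so it is integrable. Hence the series $\Omega$ converges, and $n\operatorname{Var}(\overline{\mathbf Y}_n)\to\Omega$.

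Fix a vector $a$, and put $d_t=\sum_Sa_S\sum_{j\in S}d_t^{S,j}$ for $t\ge k$. This is a stationary ergodic sequence of square integrable martingale differences. By (13),

$$\sqrt N\,a\cdot\big(\overline{\mathbf Y}_n-m(\theta_0)\big)=V_n+V_n^*+o_{L^2}(1),$$

where

$$V_n=N^{-1/2}\sum_{i=1}^Na\cdot(\boldsymbol\xi_i-m(\theta_0)),\qquad V_n^*=N^{-1/2}\sum_{t=k}^Nd_t.$$

The sequence $(\boldsymbol\xi_i)$ is stationary and geometrically strongly mixing, with all moments finite. By Ibragimov's CLT [12, Chapter 5], $V_n\to\mathcal N(0,s^2)$, where $s^2=\lim\operatorname{Var}V_n$.

Let $A_n\in\sigma(X)$ satisfy $\liminf\mathbb P(A_n)>0$. Since $\sigma(X)\subset\mathcal G_0$, the $d_t$ remain martingale differences under $\mathbb P(\cdot\mid A_n)$. These conditional laws have bounded densities with respect to $\mathbb P$. So under them,

$$N^{-1/2}\max_{t\le N}|d_t|\to0\ \text{ in }L^2,\qquad N^{-1}\sum_{t=k}^N d_t^2\to\mathbb Ed_k^2\ \text{ in probability}.$$

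These are the conditions of McLeish's martingale CLT [18]. It gives $V_n^*\to\mathcal N(0,\mathbb Ed_k^2)$ under $\mathbb P(\cdot\mid A_n)$. Taking $A_n=\{V_n\le x\}$ shows that $(V_n,V_n^*)$ converges to a pair of independent Gaussian variables.

The variables $V_n$ and $V_n^*$ are uncorrelated, so

$$a^\top\Omega a=s^2+\mathbb Ed_k^2. \tag{15}$$

By the Cramér–Wold device, $\mathbf Z_n=\sqrt n(\overline{\mathbf Y}_n-m(\theta_0))\to\mathcal N(0,\Omega)$.

The matrix $\mathcal V$ is invertible by Proposition 3.1. Put

$$h_n=\sqrt n(\tilde\theta_n-\theta_0),\qquad h_n^*=(D^\top M_nD)^{-1}D^\top M_n\mathbf Z_n.$$

Both are $O_P(1)$, and $\theta_0+h_n^*/\sqrt n\in\Theta$ with probability tending to one. Differentiability of $m$ and (11) give

$$|\mathbf Z_n-Dh_n|_{M_n}\le|\mathbf Z_n-Dh_n^*|_{M_n}+o_P(1).$$

Since $Dh_n^*$ is the $M_n$-orthogonal projection of $\mathbf Z_n$ on the range of $D$, Pythagoras' theorem gives $D(h_n-h_n^*)=o_P(1)$. Therefore

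$$\sqrt n(\tilde\theta_n-\theta_0)=\mathcal V^{-1}D^\top M\mathbf Z_n+o_P(1), \tag{16}$$

which proves (ii). □

### 6.4 Proof of Corollary 3.1

The finitely many $\hat C_j$ converge by the ergodic theorem. By (14), the rest of the series $\Omega$ equals $\sum_{|j|\ge k}\operatorname{Cov}_{\theta_0}(\boldsymbol\xi_0,\boldsymbol\xi_j)$. Its terms are continuous in the parameter by Lemma 6.2, and they decay geometrically, uniformly on $\Theta$. Its sum is therefore continuous, as is $D_\theta$. Consistency of $\hat\theta_n$ concludes the proof. □

### 6.5 Proofs of Lemma 2.1 and Theorem 3.2

Let $g\in L^2(\mu_\theta)$ and let $L_\theta$ be the generator. By the gap, $-L_\theta u=g-\mu_\theta(g)$ has a unique centered solution $u$. It satisfies

$$\sigma_\theta^2\mu_\theta u'=c_0-2\int_l^{\cdot}(g-\mu_\theta(g))\mu_\theta$$

for a constant $c_0$. The energy $\int\sigma_\theta^2\mu_\theta u'^2$ is finite and the scale integral diverges at $l$, so $c_0=0$. Hence $u=\Gamma_\theta g$.

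Thus $\Gamma_\theta$ is self-adjoint with spectrum in $[0,\Lambda]$, and $P_{\theta,\Delta}g=\mu_\theta(g)+\varphi(\Gamma_\theta)g$. It remains to bound $\sup_{[0,\Lambda]}|\varphi-\varphi_K|$.

The Chebyshev coefficients of $\varphi$ are the Fourier coefficients of $\Psi(s)=\exp(-c_1/\sin^2s)$, where $c_1=\Delta/\Lambda$. Let $s$ be real with $y=|\sin s|>0$. On the disc $|\zeta-s|\le y/20$ we have $|\sin\zeta/\sin s-1|\le1/10$, and so $\operatorname{Re}(\sin^{-2}\zeta)\ge1/(2y^2)$. Cauchy's estimate gives, for $j\ge1$,

$$|\Psi^{(j)}(s)|\le j!\,(20/y)^je^{-c_1/(2y^2)}\le C^jj^{3j/2}.$$

In particular $\Psi$ is smooth, and its $\nu$th coefficient is $O((Cj^{3/2}/\nu)^j)$ uniformly in $j$. Taking $j=\lfloor(\nu/eC)^{2/3}\rfloor$ and summing over $\nu>K$ proves Lemma 2.1.

Next, $\psi_\theta\Gamma_\theta\psi_\theta^{-1}=g(G_{\theta,1})$ for a smooth $g$ that equals $x/(1-x)$ on $[0,1/(1+\lambda)]$ and vanishes at $1$. So $m^{(K)}$ is continuous on $\Theta$ by (6), and $\hat\theta_n^{(K)}$ exists.

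Lemma 2.1 and (7), with $R=e^{\sqrt K}$, give for every $a$

$$\sup_\Theta|m^{(K)}-m|\le CR^ke^{-cK^{2/3}}+C_aR^{-a}\le C_a'e^{-a\sqrt K}.$$

For $K_n\ge(\log n)^2$ this is $O(1/n)$. So $\hat\theta_n^{(K_n)}$ satisfies (11), and Section 6.3 applies to it. Both estimators satisfy (16), which gives the last claim of Theorem 3.2. □

### 6.6 Proof of Theorem 4.1

#### 6.6.1 Proof of part (i)

Since the $U_i$ are independent of $(X,Y)$,

$$\mathbb E[B_i\mid\mathcal G_{i-1},U_1,\dots,U_{i-1}]=\mathbb E[Y_i\mid\mathcal G_{i-1}]=\xi_i.$$

Hence $\mathbb P(B_i=1\mid X,B_1,\dots,B_{i-1})=\xi_i$, which identifies the conditional law of $B$ given $X$. In particular $B$ satisfies A 4, and $(X_{i\Delta},B_i)$ is stationary and ergodic.

Because $B_i^2=B_i$, each term of the series $\Omega_k(\theta)$ is a polynomial in the moments $m_\theta(S)$. The series converges uniformly on $\Theta$, so $\Omega_k$ is continuous.

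Let $a\neq0$. By (15), $a^\top\Omega_ka\ge\mathbb Ed_t^2$, and

$$d_t=(B_t-\xi_t)\,p_a(B_{t-k+1},\dots,B_{t-1},\xi_{t+1},\dots,\xi_{t+k-1}),\qquad p_a(y)=\sum_Sa_S\sum_{j\in S}\prod_{s\in S\setminus\{j\}}y_{s-j}.$$

The set $S-j$ determines $(S,j)$, so these monomials are distinct. Thus $p_a$ is a nonzero polynomial that is affine in each variable.

For some binary value of the past variables, $p_a$ is then a nonzero polynomial in the future variables. Given $X$, that binary value has positive probability. The future values of $X$ have a joint density and $f$ is injective, so this polynomial in $\xi_{t+1},\dots,\xi_{t+k-1}$ is almost surely nonzero. Hence

$$\mathbb Ed_t^2=\mathbb E[\xi_t(1-\xi_t)p_a^2]>0.$$

The second-step weights therefore have eigenvalues in a fixed compact subset of $(0,\infty)$. They converge in probability to $\Omega_k(\theta)^{-1}$, and Theorem 3.1(ii) gives the CLT.

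#### 6.6.2 Comparison of the information matrices

Fix $\theta\in\operatorname{int}\Theta$ and $h\in\mathbb R^d$. The probabilities $Q_\theta(B_1,\dots,B_n)$ are positive. They are affine in the moments $m_\theta(S)$, hence $C^1$ in $\theta$. We have

$$h^\top J_kh=\sup_{a\ne0}\frac{(a\cdot D_\theta h)^2}{a^\top\Omega_ka}. \tag{17}$$

Since $\mathcal S_k\subset\mathcal S_{k+1}$, the sequence $J_k$ is nondecreasing.

The Cramér–Rao inequality, applied to $a\cdot\overline{\mathbf B}_n$, gives

$$h^\top J_kh\le\liminf_nh^\top I_nh/n. \tag{18}$$

By A 5 and the chain rule, the divergence between the laws of $n$ sampled values of $X$ is at most $Cn|\theta-\theta'|^2$. The same bound holds for $B_1,\dots,B_n$ by data processing. Since the divergence dominates the squared Hellinger distance, $h^\top I_nh\le4Cn|h|^2$. So $J=\lim J_k$ exists and is bounded. It is also bounded away from zero, because $J\ge J_{k_0}$.

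For the reverse of (18), we use the score itself as a moment function. Let

$$\ell(B_1,\dots,B_n)=h\cdot\nabla\log Q_\theta(B_1,\dots,B_n),\qquad\iota=h^\top I_nh=\operatorname{Var}\ell.$$

Like any function on $\{0,1\}^n$, it can be written as $\ell=\sum_{A\subset\{1,\dots,n\}}c_A\prod_{i\in A}B_i$.

For $S\in\mathcal S_n$, let $a_S$ be the sum of the $c_A$ over the translates $A$ of $S$. At block length $n$ we then have $\mathbb E_{\theta'}\ell=c_\emptyset+a\cdot m(\theta')$ for all $\theta'$. Differentiating at $\theta'=\theta$ gives $a\cdot D_\theta h=\iota$.

Put $\ell_i=\ell(B_i,\dots,B_{i+n-1})$. The sums $\sum_{i\le u}\ell_i$ and $\sum_{i\le u}(c_\emptyset+a\cdot\mathbf B_i)$ differ by a quantity bounded in $u$. Hence

$$a^\top\Omega_na=\lim_{u\to\infty}u^{-1}\operatorname{Var}\sum_{i\le u}\ell_i.$$

Let $L=\lceil\sqrt n\rceil$ and $\rho=e^{-\lambda\Delta L}$. The $B_i$ are conditionally independent given $X$, so $\ell_i$ and $\ell_{i+j(n+L)}$ have correlation at most $\rho^{|j|}$. Split the sum into its $n+L$ residue classes modulo $n+L$. When $n+L$ divides $u$, each class has variance at most

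$$\frac{u}{n+L}\,\iota\,\frac{1+\rho}{1-\rho}.$$

Minkowski's inequality gives $a^\top\Omega_na\le(n+L)\,\iota\,(1+\rho)/(1-\rho)$. Inserting this $a$ in (17), we conclude that

$$\frac{I_n(\theta)}n\le\Big(1+\frac Ln\Big)\frac{1+\rho}{1-\rho}\,J_n(\theta)\le(1+o(1))\,J(\theta), \tag{19}$$

uniformly in $\theta$. Together with (18), this proves $I_n/n\to J$.

#### 6.6.3 The risk bounds

The law under which $Y=B$ belongs to $\mathcal C_\theta$. For the lower bound it is thus enough to consider estimators based on $B$. By Jensen's inequality we may take them nonrandomized.

We follow the proof of the van Trees inequality in [11]. For a smooth vector field $V(\theta)$, integration by parts gives

$$\sum_{y\in\{0,1\}^n}\int v\cdot(\tilde\theta(y)-\theta)\,\operatorname{div}\big(V\pi\,Q_\theta(y)\big)\,d\theta=\int(v\cdot V)\,\pi.$$

The score is centered, so the Cauchy–Schwarz inequality yields

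$$\mathcal R_n(\tilde\theta)\ge\frac{\big(\int(v\cdot V)\,\pi\big)^2}{\int V^\top(I_n/n)V\,\pi+n^{-1}\int(\operatorname{div}(V\pi))^2/\pi}.$$

Let $n\to\infty$, using (19). Then let $V\to J^{-1}v$ in $L^2(\pi)$, which is possible because $J$ and $J^{-1}$ are bounded. We obtain

$$\liminf_n\inf_{\tilde\theta}\mathcal R_n(\tilde\theta)\ge\int v^\top J^{-1}v\,\pi.$$

For the upper bound, recall that $\mathbf Z_n$ converges in law together with its second moments. So $|\mathbf Z_n|^2$ is uniformly integrable, and by (12) so is $n|\check\theta_{n,k}-\theta|^2$. By part (i),

$$n\,\mathbb E\big[(v\cdot(\check\theta_{n,k}-\theta))^2\big]\to v^\top J_k(\theta)^{-1}v.$$

The left side does not depend on the noise, and it is bounded on $\Theta$ by Theorem 3.1(i). Dominated convergence gives $\mathcal R_n(\check\theta_{n,k})\to\int v^\top J_k^{-1}v\,\pi$. This decreases to the lower bound as $k\to\infty$. □

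### 6.7 Proof of Proposition 4.1

Choose $\eta>0$ such that $\mathbb Ee^{iue_1}\ne0$ for $|u|\le\eta$. Let $\varrho$ be the Fejér density whose Fourier transform is supported in $[-\eta,\eta]$. Its distribution function $f$ is strictly increasing.

By Wiener's local inversion lemma [3], there is $\chi\in L^1(\mathbb R)$ such that

$$\Big(\int\chi(x)e^{-iux}dx\Big)\,\mathbb Ee^{iue_1}=1\qquad\text{for }|u|\le\eta.$$

Then $\chi_1=\mathbb E\chi(\cdot+e_1)$ satisfies $\chi_1*\varrho=\varrho$, and hence $\chi_1*f=f$. The bounded function $g=\operatorname{Re}(\chi*f)$ thus satisfies $\mathbb Eg(x+e_1)=f(x)$ for all $x$. Independence of the errors gives A 4. □

### 6.8 Proof of Proposition 5.1

Let $\theta=(\phi,\sigma)$ be an interior point of $\Theta$. Put $\eta=n^{-(1-1/p)}$ and $\theta'=(\phi,(1+\eta)\sigma)$, which lies in $\Theta$ for large $n$. Let $\nu_i$ be i.i.d. Bernoulli variables with mean $1/(2n)$, independent of $X$. Under $\theta$, take

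$$\varepsilon_i=\eta X_{i\Delta}(1-2n\nu_i).$$

Assumption A 4 holds. Moreover $\mathbb E|\eta(1-2n\nu_i)|^p\le\eta^p(1+(2n)^{p-1})\le3$, so $\tau_{p,k}$ is bounded in $n$.

With probability at least $1/2$, all of $\nu_1,\dots,\nu_n$ vanish. The data are then $(1+\eta)X_{i\Delta}$, which have the noise-free law $\mathbb P'$ with parameter $\theta'$. Hence the law $\mathbb P$ of the data satisfies $\mathbb P\ge\mathbb P'/2$.

Either $\mathbb P'(|\tilde\theta-\theta'|\ge\sigma\eta/2)\ge1/3$, or else $\mathbb P'(|\tilde\theta-\theta|\ge\sigma\eta/2)\ge2/3$. In the second case $\mathbb P(|\tilde\theta-\theta|\ge\sigma\eta/2)\ge1/3$. □
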